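# Convergence rates for manifold estimation when the shape of the noise is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal X_n$ be an iid sample with support $S=M+K\subset\mathbb R^d$, where $M$ is a closed $k$-dimensional manifold and the convex body $K$, centred at the origin, is the support of the noise. Both are unknown, and $K$ does not shrink with $n$. We assume that the radii of curvature of $K$ lie between $r_0>0$ and some $\sigma<\operatorname{reach}(M)$, and that the density is at least $f_0\,d(\cdot,S^c)^\alpha$ on $S$. We estimate $K$ through convex feasibility problems and deduce an estimator of $M$.

If $K$ is known to be symmetric, the Hausdorff error is $O((\ln n/n)^{2/(d+1+2\alpha)})$. This is minimax up to logarithms when $2k\le d+1+2\alpha$. Without symmetry a hypersurface need not be identifiable, but we obtain a polynomial rate for every $\mathcal C^3$ manifold of codimension at least two. When $3k\le d$, an error $\varepsilon$ on $S$ causes an error $O(\sqrt\varepsilon)$ on $M$, and this exponent is optimal. The resulting rate is $(\ln n/n)^{1/(d+1+2\alpha)}$, against a lower bound $n^{-1/(d-k+1+2\alpha)}$ up to logarithms.

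**Keywords:** Geometric inference, Manifold estimation, Medial axis, Unknown noise, Minimax rates

## 1 Introduction

Let $M\subset\mathbb R^d$ be a compact $k$-dimensional manifold without boundary. A point $Y$ is drawn on $M$, and we observe $X=Y+U$, where the noise $U$ has support $K$. The support of $X$ is the tube
$$S=M+K.$$
If $K$ is a ball of radius less than the reach of $M$, then $M$ is the medial axis of $S$. Aaron [2] uses this to estimate $M$ at the rate $(\ln n/n)^{2/(d+1)}$ when the density of $X$ is bounded below. She ends by asking about more general noise supports, and about optimal rates when $k<d-1$.

The reduction to the medial axis requires the noise to be round in the coordinates in which the data were recorded. We study what can be done when its shape is unknown. The set $S$ then has to be split into two unknown summands, in a way that is stable under sampling error.

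Earlier work on noisy manifolds follows three main lines.

**Known or isotropic noise.** For uniform perpendicular noise, Genovese et al. [10] obtain the minimax rate $n^{-2/(k+2)}$ up to logarithms. Aizenbud and Sober [4] treat uniform samples on a Euclidean tube.

**Vanishing noise.** The bounds of [1, 7] need little information on the noise. They contain a term that depends on its amplitude, so they give consistency only when the amplitude tends to zero.

**Unknown noise of fixed size.** Capitao-Miniconi, Gassiat and Lehéricy [6], building on [9], recover a support when the noise is independent of $Y$ and consists of two independent blocks of coordinates. Their rates are logarithmic. Their noise has a product support, so their model and ours do not overlap.

We obtain polynomial rates for noise of fixed size, whose support is an unknown strongly convex body and whose law may depend on $Y$. For symmetric $K$ and a density bounded below, the rate of [2] is still attainable. It is then optimal up to logarithms even for curves, so the rate of [10] is out of reach in this class. Without symmetry the problem is strictly harder.

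Our estimator looks for a body that is wide enough and that stays inside the convex hull of the data wherever it is placed tangentially against their boundary. It is related in spirit to Villarrubia's blind reconstruction of a microscope tip [17], which produces an outer bound on the tip. Boundary points are detected through Voronoi cells as in [2], and normals as in [5]. The lower bounds use moment matching [13, 18].

Section 2 gives the hypotheses, a deterministic theorem, its statistical consequences, the lower bounds and the proofs. Section 3 discusses computation, and Section 4 lists what remains open.

## 2 Shape hypotheses and main results

### 2.1 Shape hypotheses

Write $\mathbb B$ for the closed unit ball, $B(x,s)$ for an open ball, $d_h$ for the Hausdorff distance, and $h_A(u)=\max_{a\in A}u\cdot a$ for the support function of a compact set $A$. Fix $0<\sigma<\tau$ and $R>0$, and put $r=(\tau-\sigma)/2$.

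A compact convex set $K$ is *$\sigma$-round* if $K+K^*=\sigma\mathbb B$ for some convex $K^*$. For a smooth body this means that all radii of curvature are at most $\sigma$ [16, Section 3.2]. It is *centred* if $\int_{|u|=1}h_K(u)u\,du=0$, that is, if its Steiner point is the origin. Some such convention is needed, since $(M+a,K-a)$ and $(M,K)$ give the same tube. A symmetric body, $K=-K$, is centred.

**Definition 1.** *A pair $(M,K)$ is regular of dimension $k\in\{1,\dots,d-1\}$ if:*

1. *$M\subset R\mathbb B$ is a compact $k$-dimensional $\mathcal C^1$ submanifold without boundary, with reach at least $\tau$;*
2. *$K$ is centred and $\sigma$-round.*

Let $T_x$ and $N_x$ be the tangent and normal spaces at $x\in M$. We call $M$ *$L$-smooth* if, for every $x$, the set $M\cap B(x,1/L)$ is contained in a graph $\{x+p+F(p):p\in T_x,\ |p|<1/L\}\subset M$. Here $F$ takes values in $N_x$, $F(0)=0$, $DF(0)=0$, and the second and third derivatives of $F$ are bounded by $L$. Every closed $\mathcal C^3$ manifold is $L$-smooth for some $L$.

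We use the following standard facts. By [8, Theorem 4.18],
$$|v\cdot(y-x)|\le |y-x|^2/(2\tau)\qquad(x,y\in M,\ v\in N_x,\ |v|=1).\tag{1}$$
If $K$ is $\sigma$-round, then $h_K$ is differentiable away from $0$, and $K\subset\nabla h_K(v)-\sigma v+\sigma\mathbb B$ for every unit $v$. Hence, for $\kappa\in K$ and $u\in\mathbb R^d$,
$$v\cdot(\nabla h_K(v)-\kappa)\ge\frac{|\nabla h_K(v)-\kappa|^2}{2\sigma},\qquad 0\le h_K(u)-u\cdot\nabla h_K(v)\le\frac\sigma2|u-v|^2.\tag{2}$$
In particular $\nabla h_K$ is $\sigma$-Lipschitz on the unit sphere. The same inclusion and (1) give
$$d\big(x+\nabla h_K(v)+sv,\ S\big)=s\qquad(v\in N_x,\ |v|=1,\ 0\le s\le2r).\tag{3}$$

Only the boundary of $S$ has to be well sampled.

**Definition 2.** *A compact set $\mathcal X$ is an $\varepsilon$-sample of $S$ if $\mathcal X\subset S+\varepsilon\mathbb B$ and if $d(o,\mathcal X)\le d(o,S)+\varepsilon$ for every $o$ with $d(o,\mathcal X)\ge r$.*

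This holds, for instance, when $d_h(\mathcal X,S)\le\varepsilon$. Sending $o$ to infinity shows that an $\varepsilon$-sample satisfies $|h_{\mathcal X}-h_M-h_K|\le\varepsilon$ on the unit sphere.

### 2.2 Main results

The boundary observations, together with their estimated normals, form the set
$$\mathcal Y=\{(z,v):\ z\in\mathcal X,\ |v|=1,\ B(z+rv,r)\cap\mathcal X=\emptyset\}.$$
A centred $\sigma$-round set with support function $h$ is *$t$-feasible* if, for every unit vector $u$:

- **(F1)** every $(z,v)\in\mathcal Y$ satisfies $u\cdot(z-\nabla h(v))+h(u)\le h_{\mathcal X}(u)+t^2+t|u+v|$;
- **(F2)** some $(z,v)\in\mathcal Y$ with $|u+v|\le t$ satisfies $h(u)+h(-u)\ge h_{\mathcal X}(u)-u\cdot z-t^2$.

Let $\hat K$ be any set that is feasible for the smallest possible $t\ge0$. This minimum is attained by compactness. Define
$$\Delta(x)=\min\Big(r,\ \max_{o\in x+\hat K+r\mathbb B}(d(o,\mathcal X)-r)_+\Big),$$
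$$\hat M=\Big\{x:\ \Delta(x)\le \tfrac r2,\ \ \Delta(y)\ge\Delta(x)-\tfrac12|x-y|\ \text{ for all }y\Big\}.$$
The function $\Delta$ measures how far $x+\hat K$ protrudes from the data. Thus $\hat M$ is an analogue of the medial axis, with $\hat K$ in place of the ball.

**Theorem 1.** *Let $(M,K)$ be regular of dimension $k$, and let $\mathcal X$ be an $\varepsilon$-sample of $M+K$ with $0<\varepsilon\le\varepsilon_0$. Then*
$$d_h(\hat K,K)+d_h(\hat M,M)\le C\varepsilon^\gamma$$
*in each of the following cases:*

- *(a) $K$ is symmetric and $\hat K$ is sought among symmetric sets, with $\gamma=1$;*
- *(b) $3k\le d$, with $\gamma=1/2$;*
- *(c) $2k<d$, with $\gamma=1/16$;*
- *(d) $k\le d-2$ and $M$ is $L$-smooth, with $\gamma=1/(112(d+1))$.*

*The constants $\varepsilon_0>0$ and $C$ depend only on $d,\tau,\sigma,R$, and on $L$ in case (d).*

The exponent in (a) is clearly optimal. The next result shows that the exponent in (b) is optimal too, and that the codimension condition in (d) is needed. From now on, $0<r_0<\sigma$ and $R\ge3\tau$.

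**Proposition 1.** *For $1\le k\le d-1$ and all small $\delta>0$, there are regular pairs $(M^0,K^0)$ and $(M^1,K^1)$ of dimension $k$ such that*
$$d_h(M^0,M^1)\ge c\delta,\qquad d_h(M^0+K^0,M^1+K^1)\le C\delta^2.$$
*If $k=d-1$, the two tubes are equal.*

For the statistical results, fix $\alpha\ge0$ and $f_0>0$. Let $\mathcal P_k$ be the set of triples $(M,K,f)$ such that:

- $(M,K)$ is regular of dimension $k$;
- $K=K^-+r_0\mathbb B$ for some compact convex $K^-$;
- $f$ is a probability density that vanishes outside $S=M+K$ and satisfies $f(z)\ge f_0\,d(z,S^c)^\alpha$ inside $S$.

Conditions of the last type are usual in support estimation [3, 11]. No upper bound or smoothness is imposed on $f$. Let $\mathcal P_k^{\rm sym}$ be the subclass in which $K$ is symmetric.

**Corollary 1.** *Let $(M,K,f)\in\mathcal P_k$, and let $\mathcal X=\mathcal X_n$ be an iid sample with density $f$. In each case of Theorem 1, for $n\ge n_0$,*
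$$d_h(\hat K,K)+d_h(\hat M,M)\le C\Big(\frac{\ln n}{n}\Big)^{\frac{2\gamma}{d+1+2\alpha}}$$
*with probability at least $1-n^{-2}$, and hence eventually almost surely. The constants $C$ and $n_0$ depend only on the parameters of the class, and on $L$ in case (d).*

**Theorem 2.** *Suppose that $f_0$ is small enough in terms of the other parameters. Consider either of the following cases:*

- *(a) $\mathcal P=\mathcal P_k^{\rm sym}$, $2k\le d+1+2\alpha$, and $q=(d+1+2\alpha)/2$;*
- *(b) $\mathcal P=\mathcal P_k$, $k\le d-2$, and $q=d-k+1+2\alpha$.*

*There are $c,C>0$ such that, for all large $n$, every estimator $\tilde M$ satisfies*
$$\sup_{\mathcal P}\ \mathbb P\Big(d_h(\tilde M,M)\ge c\,n^{-1/q}(\ln n)^{-C}\Big)\ge\frac13 .$$

### 2.3 Applications

**Additive noise.** The class $\mathcal P_k$ contains the natural noise models, whether or not the noise is independent of the signal.

**Proposition 2.** *Let $(M,K)$ be regular of dimension $k$, with $K=K^-+r_0\mathbb B$. Suppose that $Y$ has a density at least $f_1>0$ on $M$. Suppose that, given $Y$, the noise $U$ lies in $K$ and has a density at least $f_2\,d(\cdot,K^c)^\beta$ there, with $f_2>0$ and $\beta\ge0$. Then the density $f$ of $Y+U$ satisfies $(M,K,f)\in\mathcal P_k$, with $\alpha=\beta+k/2$ and a suitable $f_0$.*

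For $\beta=0$ and symmetric $K$, the rate is $(\ln n/n)^{2/(d+1+k)}$. For noise supported on a ball, the slower rate $(\ln n/n)^{2/(d+1+2k)}$ is conjectured in [2] for the $\lambda$-medial axis estimator.

**Filaments.** Cases (a) and (b) of Theorem 1 cover all closed curves when $d\ge3$. Take $d=3$ and $\alpha=1/2$, and ignore logarithms. The minimax rate over $\mathcal P_1^{\rm sym}$ is $n^{-2/5}$. Over $\mathcal P_1$ it lies between $n^{-1/4}$ and $n^{-1/5}$.

### 2.4 Proofs

The letters $c,C$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

#### Proof of Theorem 1

Put $g=h_K-h_{\hat K}$. This function is positively homogeneous, $\nabla g$ is Lipschitz on the unit sphere, and $d_h(\hat K,K)=\max_{|u|=1}|g(u)|$. Everything we need from the data is contained in two inequalities.

**Lemma 1.** *For all $x\in M$, all unit $v\in N_x$ and all unit $u$,*
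$$u\cdot(x+\nabla g(v))\le h_M(u)+g(u)+C\big(\varepsilon+\sqrt\varepsilon\,|u+v|\big),\tag{4}$$
$$|g(u)+g(-u)|\le C\varepsilon.\tag{5}$$

*Proof.* Write $a=O_v(\varepsilon)$ when $|a|\lesssim\sqrt\varepsilon$ and $|v\cdot a|\lesssim\varepsilon$. In that case $|u\cdot a|\lesssim\varepsilon+\sqrt\varepsilon|u+v|$.

*(i) For each $(z,v)\in\mathcal Y$ there is $x\in M$ with $z=x+\nabla h_K(v)+O_v(\varepsilon)$.*

Choose $x\in M$ and $\kappa\in K$ with $|z-x-\kappa|\le\varepsilon$, and put $p=\nabla h_K(v)-\kappa$. For $s\in[0,1]$ the point $x+\kappa+sp$ lies in $S$, while $d(z+rv,S)\ge r-\varepsilon$. Hence $|sp-rv|\ge r-2\varepsilon$. By (2),
$$2rs\,v\cdot p\le s^2|p|^2+4r\varepsilon\le2\sigma s^2\,v\cdot p+4r\varepsilon .$$
Taking $s=r/(2\tau)$ gives $0\le v\cdot p\lesssim\varepsilon$. Then (2) gives $|p|\lesssim\sqrt\varepsilon$.

*(ii) For each $x\in M$ and unit $v\in N_x$ there is $(z,v')\in\mathcal Y$ with $z=x+\nabla h_K(v)+O_v(\varepsilon)$ and $|v'-v|\lesssim\sqrt\varepsilon$.*

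Let $z_0=x+\nabla h_K(v)$. By (3) and Definition 2, $d(z_0+sv,\mathcal X)$ is less than $r$ at $s=r-2\varepsilon$ and at least $r$ at $s=r+\varepsilon$. Choose an intermediate $s$ at which it equals $r$, and let $z=z_0+p$ be a nearest point of $\mathcal X$. Then $|p-sv|=r$, and (3) gives $|p-2rv|\ge2r-\varepsilon$. Thus
$$|p|^2-2s\,v\cdot p\le4r\varepsilon,\qquad |p|^2-4r\,v\cdot p\ge-4r\varepsilon .$$
These inequalities imply $p=O_v(\varepsilon)$. Take $v'=(sv-p)/r$.

By (i), $K$ satisfies (F1) with $t=C\sqrt\varepsilon$. It also satisfies (F2): apply (ii) with $v=-u$ at a point $x$ where $u\cdot x=h_M(u)$. So $\hat K$ is $t$-feasible with $t\lesssim\sqrt\varepsilon$.

For the pair given by (ii), we have $\nabla h_{\hat K}(v')=\nabla h_{\hat K}(v)+O_v(\varepsilon)$ by (2). Condition (F1) for $\hat K$ at this pair therefore gives (4).

Taking $v=-u$ and $u\cdot x=h_M(u)$ in (4) gives $g(u)+g(-u)\ge-C\varepsilon$. Conversely, by (i) and (2), the pair in (F2) satisfies $u\cdot z\le h_M(u)-h_K(-u)+C\varepsilon$. Then (F2) for $\hat K$ gives $g(u)+g(-u)\le C\varepsilon$. □

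If $x$ maximizes $u\cdot x$ on $M$, then $u\in N_x$, and (4) becomes
$$u\cdot\nabla g(v)\le g(u)+C\sqrt\varepsilon\,|u|\qquad\text{for all }v\in N_x\setminus\{0\}.\tag{6}$$

In each case we shall find $a\in\mathbb R^d$ such that $|g(u)-a\cdot u|\lesssim\varepsilon^\gamma$ on the unit sphere. Since both bodies are centred, integrating against $u$ gives $|a|\lesssim\varepsilon^\gamma$. Hence $d_h(\hat K,K)\lesssim\varepsilon^\gamma$.

**Case (a).** Here $g$ is even, so (5) suffices.

**Case (b).** Let $u_1+u_2+u_3=0$ with $0<|u_i|\le2$, and let $x_i$ maximize $u_i\cdot x$ on $M$. We claim that
$$g(u_1)+g(u_2)+g(u_3)\ge-C\sqrt\varepsilon.\tag{7}$$
For $(w,\lambda)\in\mathbb R^{d+1}$, put $p_0=w$ and $p_i=p_{i-1}+\lambda u_i$, so that $p_3=p_0$. The conditions $p_{i-1}\in N_{x_i}$, $i=1,2,3$, amount to $3k\le d$ homogeneous linear equations. They therefore have a nonzero solution.

If $\lambda=0$, then $w$ is a nonzero common normal. Summing (6) with $v=w$ gives (7).

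Otherwise we rescale so that $\lambda=1$. The side $[p_{i-1},p_i]$ lies in $N_{x_i}$, so integrating (6) along it gives
$$g(p_i)-g(p_{i-1})\le g(u_i)+C\sqrt\varepsilon.$$
Summing around the triangle proves (7).

It remains to pass from approximate additivity to linearity, in the spirit of [12]. Let $g_o$ be the odd part of $g$. Let $a\cdot u$ be its best uniform linear approximation on the sphere, with error $m$, and suppose that $m>0$.

The maximizers of the odd function $g_o(u)-a\cdot u$ have $0$ in their convex hull, since otherwise a small change of $a$ would reduce $m$. So two of them satisfy $u_1\cdot u_2<0$, and $u_2\ne-u_1$ by oddness. Applying (7) to $-u_1,-u_2,u_1+u_2$ and using (5), we get
$$2m\le m|u_1+u_2|+C\sqrt\varepsilon\le\sqrt2\,m+C\sqrt\varepsilon .$$
Hence $m\lesssim\sqrt\varepsilon$. Together with (5), this settles case (b).

For the last two cases, let $\Lambda\ge1$. Say that $u\in\mathbb R^d$ is *$\Lambda$-good at $x\in M$* if
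$$u\cdot(x-y)\ge|x-y|^2/(4\Lambda)\quad\text{for all }y\in M.$$
The point $x$ is then unique, and $h_M(u+\xi)\le(u+\xi)\cdot x+\Lambda|\xi|^2$ for all $\xi$.

**Lemma 2.** *If $u$ is $\Lambda$-good at $x$ and $1/4\le|u|\le3$, then $|\nabla g(v)-\nabla g(u)|\lesssim\sqrt\Lambda\,\varepsilon^{1/16}$ for all $v\in N_x\setminus\{0\}$.*

*Proof.* Changing $\Lambda$ by a bounded factor, we may assume that $|u|=1$. Put $D(v)=g(u)-u\cdot\nabla g(v)$. By (6), $D\ge-C\sqrt\varepsilon$ on $N_x\setminus\{0\}$.

Let $w\in N_x$ be a unit vector orthogonal to $u$, and let $T=\varepsilon^{-1/4}$. By (5) and (2),
$$\int_{-T}^TD(w+tu)\,dt=2Tg(u)-g(Tu+w)-g(Tu-w)+O(T\varepsilon)=O(\varepsilon^{1/4}).$$
The function $D(w+tu)+C\sqrt\varepsilon$ is nonnegative and Lipschitz on $[-T,T]$, and its integral is $O(\varepsilon^{1/4})$. It is therefore $O(\varepsilon^{1/8})$ on that interval.

The remaining directions of $N_x$ lie within $1/T$ of $\pm u$, and $D(\pm u)=O(\varepsilon)$. Thus $D\lesssim\varepsilon^{1/8}$ on all of $N_x\setminus\{0\}$.

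Now apply (4) in the direction $u+\xi$, with $|\xi|\le1/2$. Goodness and (2) give
$$\xi\cdot(\nabla g(v)-\nabla g(u))\lesssim\Lambda|\xi|^2+\varepsilon^{1/8}.$$
Choose $\xi$ of length $\varepsilon^{1/16}/\sqrt\Lambda$ in the direction of $\nabla g(v)-\nabla g(u)$. □

**Case (c).** Let $x$ be a point of $M$ farthest from the origin. Then $x/|x|$ is $\max(1,R)$-good at $x$. Put $a=\nabla g(x/|x|)$.

Given a unit $u$, let $y$ maximize $u\cdot y$ on $M$. Since $2k<d$, there is a nonzero $v\in N_x\cap N_y$. Inequality (6) at $y$ and Lemma 2 at $x$ give $a\cdot u\le g(u)+C\varepsilon^{1/16}$. The same inequality for $-u$, combined with (5), gives the reverse bound.

**Case (d).** Put $\Lambda=\varepsilon^{-1/112}$, $s=\Lambda^{-5}$ and $\Omega=\{1/2\le|u|\le2\}$.

*Step 1: most of $\Omega$ is good.* Suppose that $u,u'$ are $\Lambda$-good at $x,x'$. Then $(u-u')\cdot(x-x')\ge|x-x'|^2/(2\Lambda)$. Consequently the map $u\mapsto u-x/(2\Lambda)$ is 1-Lipschitz on the good set.

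This map is onto $\mathbb R^d$. Indeed, if $x$ maximizes $p\cdot y+|y|^2/(4\Lambda)$ over $y\in M$, then $p+x/(2\Lambda)$ is $\Lambda$-good at $x$. The map does not increase volume, and it moves points by at most $R/(2\Lambda)$. So the points of $\Omega$ that are not $\Lambda$-good have volume $O(1/\Lambda)$.

*Step 2: $\nabla g$ is almost stationary at good points.* Let $u\in\Omega$ be $\Lambda$-good at $x$. Write $y(p)=x+p+F(p)$ for the local graph, and put $H_w=D^2(w\cdot F)(0)$ for $w\in N_x$. The vector
$$n(w,p)=w-\nabla(w\cdot F)(p)=w-H_wp+O(|w||p|^2)$$
is normal to $M$ at $y(p)$. By goodness, the eigenvalues of $-H_u$ lie in $[1/(2\Lambda),C]$.

We first check that $n(u,p)$ is $4\Lambda$-good at $y(p)$ when $|p|\le c'\Lambda^{-3}$. For points $y'\in M$ within $c/\Lambda$ of $x$, the required inequality follows from Taylor's formula, because $-D^2(u\cdot F)\ge1/(4\Lambda)$ on the ball of radius $c/\Lambda$. For the other points it follows from
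$$n(u,p)\cdot(y(p)-y')\ge|x-y'|^2/(4\Lambda)-C|p|.$$
Lemma 2 now shows that, for these $p$, the gradient $\nabla g$ stays within $C\Lambda^{-13/2}$ of $\Phi(p)=\nabla g(n(u,p))$ on the whole of $N_{y(p)}\setminus\{0\}$.

Since $k\le d-2$, there is a unit $w\in N_x$ orthogonal to $u$. Choose a basis $e_1,\dots,e_k$ of $T_x$ that is orthonormal for $-H_u$ and satisfies $H_we_i=t_iH_ue_i$. The unit normals $w_i=(w-t_iu)/|w-t_iu|$ then satisfy $H_{w_i}e_i=0$.

Let $p=\sum a_ie_i$ with $|p|\le2\Lambda s$. Its partial sums $p_i$ have norm $O(\Lambda^{3/2}s)$, which is less than $c'\Lambda^{-3}$ for small $\varepsilon$. Moreover,
$$n(w_i,p_i)-n(w_i,p_{i-1})=O(\Lambda^3s^2).$$
So consecutive normal spaces nearly share a direction. Since $\nabla g$ is Lipschitz, summing over $i$ gives
$$|\Phi(p)-\Phi(0)|\lesssim\Lambda^{-13/2}+\Lambda^3s^2\lesssim s/\Lambda .$$

Finally, let $|\xi|\le s$, with tangent and normal components $\xi_T,\xi_N$. For $p=-H_u^{-1}\xi_T$ we have $n(u+\xi_N,p)=u+\xi+O(\Lambda^2s^2)$. Therefore
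$$|\nabla g(u+\xi)-\nabla g(u)|\lesssim s/\Lambda .$$

*Step 3.* Let $G$ be a mollification of $\nabla g$ at scale $s$. On $\Omega$ we have $|G-\nabla g|\lesssim s$ and $|DG|\lesssim1$. At good points, Step 2 gives $|DG|\lesssim1/\Lambda$. By Step 1, $\int_\Omega|DG|^{d+1}\lesssim1/\Lambda$.

Morrey's inequality now provides $a$ with $|\nabla g-a|\lesssim\Lambda^{-1/(d+1)}=\varepsilon^\gamma$ on $\Omega$. Since $g(u)=u\cdot\nabla g(u)$, case (d) follows.

**From $\hat K$ to $\hat M$.** Define $\Delta_0$ as $\Delta$, with $(K,S)$ in place of $(\hat K,\mathcal X)$. Then $|\Delta-\Delta_0|\le\eta$, where $\eta=\varepsilon+d_h(\hat K,K)<r/2$.

We claim that $\Delta_0(x)=\min(r,t)$, where $t=d(x,M)$. The inequality $\le$ is immediate. Suppose that $\Delta_0(x)=\mu<r$. Then $x+K+r\mathbb B\subset S+(r+\mu)\mathbb B$, and adding $K^*$ gives
$$x+(\sigma+r)\mathbb B\subset M+(\sigma+r+\mu)\mathbb B,\qquad\sigma+r+\mu<\tau .$$
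When $x$ moves away from $M$ along a normal, its distance to $M$ grows at unit speed until it reaches $\tau$. The inclusion therefore forces $t\le\mu$, which proves the claim.

If $x\in\hat M$, then $t<r$. Comparing $x$ with its projection on $M$ gives $\eta\ge t-\eta-t/2$, so $t\le4\eta$.

Conversely, let $y\in M$, and let $x$ minimize $\Delta(x)+|x-y|/2$. The minimum is at most $\eta$. Hence $|x-y|\le2\eta$, and the triangle inequality shows that $x\in\hat M$. Thus $d_h(\hat M,M)\le4\eta$. □

#### Proof of Proposition 1

Put $\rho=(r_0+\sigma)/2$ and $V=\mathbb R^{k+1}\times\{0\}$, and write $u'$ for the projection of $u$ on $V$. Let $M^0$ be the sphere of radius $2\tau$ in $V$, and let $K^0=(\rho/2)\mathbb B$.

The function $\psi(v)=v_1^3/|v|^2$ on $V$ is odd, homogeneous and not linear. Define
$$M^1=\{2\tau\nu+\delta\nabla\psi(\nu):\ \nu\in V,\ |\nu|=1\}.$$
For small $\delta$ this is a smooth manifold with reach at least $\tau$, and its support function is $2\tau|u'|+\delta\psi(u')$. Hence $d_h(M^0,M^1+a)\ge c\delta$ for every $a$. At the points with parameter $\nu$, both manifolds have normal space $\mathbb R\nu\oplus V^\perp$.

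Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$\tilde\psi(u)=\psi(u')\,\chi\Big(\frac{|u'|}{C_1\delta|u|}\Big),\qquad h_{K^1}(u)=\frac\rho2|u|-\delta\tilde\psi(u).$$
On the sphere, $\|\delta\tilde\psi\|_{\mathcal C^2}\lesssim1/C_1+\delta$. For a large fixed $C_1$, this defines a $\sigma$-round body $K^1$ in which a ball of radius $\rho/4$ rolls freely.

Write $A^j=M^j+K^j$. Every boundary point of $A^j$ has the form $x+\nabla h_{K^j}(u)$ with $u\in N_x$, since otherwise a small displacement of $x$ would show it to be interior. The points of $A^1$ and $A^0$ with the same parameters $(\nu,u)$ differ by
$$e=\delta\big(\nabla\psi(\nu)-\nabla\tilde\psi(u)\big).$$
If $|u'|>2C_1\delta$, then $e=0$ because $\nabla\psi$ is even. Otherwise $|e|\lesssim\delta$ and $|u\cdot e|=\delta|\psi(u')-\tilde\psi(u)|\lesssim\delta^2$. Using the inner tangent balls, we see that every boundary point of either tube is within $C\delta^2$ of the other tube.

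The tubes are within $O(\delta)$ of each other. By (3), a point of one tube at maximal positive distance from the other must be a boundary point. Therefore $d_h(A^0,A^1)\lesssim\delta^2$. If $k=d-1$, then $|u'|=1$, so $e$ always vanishes and $A^0=A^1$.

Finally, we centre $K^1$ by translating $K^1$ and $M^1$ by opposite vectors of size $O(\delta)$. □

#### Proof of Corollary 1

This is the usual empty ball argument [3, 15]. Let $\varepsilon=C(\ln n/n)^{2/(d+1+2\alpha)}$, and take an $\varepsilon/4$-net of $S+r\mathbb B$ with $O(\varepsilon^{-d})$ points.

Let $o'$ be a net point with $d(o',S)\le r-3\varepsilon/4$. Since $S$ is a union of balls of radius $r_0$, there is $B(a,r_0)\subset S$ such that $B(a,r_0-\varepsilon/4)$ and $B(o',r-\varepsilon/4)$ overlap to a depth of at least $\varepsilon/4$. Their intersection has volume at least $c\varepsilon^{(d+1)/2}$, and $f\ge c\varepsilon^\alpha$ on it. For $C$ large, a union bound shows that all these balls $B(o',r-\varepsilon/4)$ meet $\mathcal X_n$ with probability at least $1-n^{-2}$.

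Suppose that $d(o,\mathcal X_n)=D\ge r$ and $d(o,S)<D-\varepsilon$. Then the empty ball $B(o,D)$ contains a ball of radius $r$ centred within $r-\varepsilon$ of $S$. It therefore contains one of the preceding balls, a contradiction. So $\mathcal X_n$ is an $\varepsilon$-sample, and Theorem 1 applies. □

#### Proof of Theorem 2

We add small random bumps to the noise body. The heights of the bumps are even under one hypothesis and odd under the other, and we choose the densities so that this parity cannot be detected.

**Step 1: two manifolds.** Keep the notation of Proposition 1.

- In case (b), use its two pairs, and put $E=C\delta^2\mathbb B$.
- In case (a), let $M^1$ be the sphere of radius $2\tau+\delta$ in $V$, let $K^1=K^0$, and put $E=\delta(\mathbb B\cap V)$.

In both cases, $d_h(M^0,M^1)\ge c\delta$, $A^0\subset A^1+E$ and $A^1\subset A^0+E$.

Let $J=\lceil(d+1)\log_2n\rceil$ and $\Theta=1+4J^2$. For a small $\lambda$ to be chosen, define a local scale $\omega>0$ on the unit sphere by
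$$\omega(u)^2=\lambda(\lambda+|u'|)\ \text{ in case (a)},\qquad\omega(u)=\lambda\ \text{ in case (b)}.$$
We have $\omega\ge\lambda$, and $\omega^2$ is $\lambda$-Lipschitz. It follows that $\omega$ is $\frac12$-Lipschitz and that
$$|u-v|\le C\max(\omega(u),\omega(v))\ \Longrightarrow\ (C+1)^{-1}\le\omega(u)/\omega(v)\le C+1.\tag{8}$$

**Step 2: interlaced tubes.** Identify antipodal directions. Choose a maximal family $(u_i)_{i\in I}$ for which the caps with centre $u_i$ and radius $\omega_i/10$ are disjoint, where $\omega_i=\omega(u_i)$. The caps of radius $\omega_i/2$ cover the sphere, and $|I|\lesssim\lambda^{1-d}$. By (8), any fixed dilates of these caps have bounded overlap.

Take smooth even functions $\phi_i$ with $0\le\phi_i\le c_1\omega_i^2/J$ and $\mathcal C^2$ norm $O(c_1/J)$. We require $\phi_i$ to equal this upper bound on the cap of radius $\omega_i/2$, and to vanish outside the cap of radius $\omega_i$. For $b\in\{0,\dots,J\}^I$, define a symmetric body $D_b$ by
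$$h_{D_b}=\rho/2+\sum_ib_i\phi_i\quad\text{on the unit sphere}.$$
For $c_1$ small and $C_1$ large, the bodies $K^j+D_b$ are centred and have radii of curvature in $(r_0,\sigma)$. Moreover, $\rho/2\le h_{D_b}\le\rho/2+C\omega^2$.

Set $\delta=c_2\lambda/J$ with $c_2$ small. Then $h_E\le\sum_i\phi_i$. Writing $b+1$ for the result of adding $1$ to every coordinate of $b$, we obtain
$$A^0+D_b\subset A^1+D_{b+1},\qquad A^1+D_b\subset A^0+D_{b+1}.$$

For $l\in\{1,\dots,J\}^I$, round each coordinate down to an even integer to get $l^{\rm ev}$, and down to an odd integer to get $l^{\rm od}$. Put
$$S_l=(A^0+D_{l^{\rm ev}})\cup(A^1+D_{l^{\rm od}}).$$
These sets increase with $l$ and contain $S_*=M^0+\rho\mathbb B$. If all $l_i$ are even, then $S_l=M^0+(K^0+D_l)$. If all are odd, then $S_l=M^1+(K^1+D_l)$.

**Step 3: locality.** A point $z$ of the shell $\bigcup_lS_l\setminus S_*$ can be written uniquely as $z=x+tu$, with $x\in M^0$, $u$ a unit normal at $x$, and $\rho<t<\tau$. We claim that $t-\rho\lesssim\omega(u)^2$. We also claim that $\mathbf 1_{S_l}(z)$ depends only on the coordinates of $l$ in the set of bounded cardinality
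$$I(u)=\{i:\ \min_\pm|u\pm u_i|\le C_2\,\omega(u)\}.$$

Suppose that $z=a+p$ with $a\in A^j$ and $p\in D_b$. Choose $y\in M^0$ with $a\in y+K^0+E$, and put $v=(z-y)/|z-y|$. By (1) and the bounds on the support functions,
$$t^2+\tfrac12|x-y|^2\le|z-y|^2\le(\rho+C\omega(v)^2)^2.$$
Thus $t-\rho\lesssim\omega(v)^2$ and $|u-v|\lesssim|x-y|\lesssim\omega(v)$. By (8), $\omega(v)$ and $\omega(u)$ are comparable, which proves the first claim.

Next, $v\cdot p\ge\rho/2-C\omega(v)^2$ and $|p|\le\rho/2+C\omega(p/|p|)^2$. By (8), $p/|p|$ lies within $C\omega(u)$ of $u$. The same is then true of every unit $w$ with $w\cdot p>\rho/2$. Only those directions can exclude $p$ from one of the bodies $D_{b'}$. So $p\in D_{b'}$ whenever $b'$ agrees with $b$ on $I(u)$, which proves the second claim.

**Step 4: densities.** Say that a vector of $\mathbb R^J$ has *height* $m$ if its first coordinate is $1$, its next $m-1$ coordinates lie in $[1,\Theta]$, and the others vanish. Let $\theta=(\theta_i)_{i\in I}$ be a family of such vectors, with heights $l=(l_i)$. Put $F_\theta=1/\operatorname{vol}(S_*)$ on $S_*$. On the shell, put
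$$F_\theta(z)=\omega(u)^{2\alpha}\sum_{j\in\{1,\dots,J\}^{I(u)}}\mathbf 1_{S_j}(z)\prod_{i\in I(u)}\theta_{i,j_i},$$
which is well defined by Step 3. Elsewhere put $F_\theta=0$.

The function $F_\theta$ is affine in each $\theta_i$ and vanishes outside $S_l$. On $S_l\setminus S_*$ it satisfies
$$c\,d(z,S_l^c)^\alpha\le\omega(u)^{2\alpha}\le F_\theta(z)\le\bar F(z):=(J\Theta)^{C}\omega(u)^{2\alpha}.$$
It depends on $\theta_i$ only on the part $Z_i$ of the shell where $i\in I(u)$.

We bound the mass of $Z_i$ in the coordinates $(x,u,t)$. The variable $t$ ranges over a length $O(\omega_i^2)$. For fixed $x$, the direction $u$ ranges over a measure $O(\omega_i^{d-k-1})$. Finally, the line $\mathbb Rx$ must pass within $C\omega_i$ of $u_i'$. Hence
$$\int_{Z_i}\bar F\lesssim(J\Theta)^C\,\omega_i^{d-k+1+2\alpha}\min(1,\omega_i/|u_i'|)^k\lesssim(J\Theta)^C\lambda^q .$$
The last inequality is immediate in case (b). In case (a), put $s=\lambda+|u_i'|$. The minimum is at most $2\omega_i/s$, which gives the bound $(J\Theta)^C\lambda^qs^{q-k}$, and $q\ge k$ by hypothesis.

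Choose $\lambda^q=c/(n(J\Theta)^C)$, so that $2n\int_{Z_i}\bar F\le1/2$ for all $i$. For large $n$ we have $|I|\le n^d$ and $1\le\int F_\theta\le2$. Let $f_\theta=F_\theta/\int F_\theta$. For small $f_0$, this density belongs to the model with manifold $M^0$ when all heights are even. It belongs to the model with manifold $M^1$ when all heights are odd.

**Step 5: priors.** By the extremal property of the Chebyshev polynomial $T_J$, every polynomial $P$ of degree at most $J$ satisfies
$$|P(0)|\le T_J\Big(1+\frac2{\Theta-1}\Big)\max_{[1,\Theta]}|P|\le2\max_{[1,\Theta]}|P|.$$
The Hahn–Banach theorem then gives a signed measure $\nu=\nu_+-\nu_-$ on $[1,\Theta]$ with total variation at most $2$, such that $\int P\,d\nu=P(0)$ for all these $P$. Its total mass is $1$, so $\|\nu_-\|\le1/2$ and $\|\nu_+\|\le3/2$.

Define positive measures on $\mathbb R^J$, completing each product with Dirac masses at $0$:
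$$\tilde\mu_m=\delta_1\otimes\nu_-^{\otimes(m-1)},\qquad\mu_1=\tilde\mu_1,\qquad\mu_{m+1}=\delta_1\otimes\nu_-^{\otimes(m-1)}\otimes\nu_+ .$$
The measures $\mu_m$ and $\tilde\mu_m$ are carried by vectors of height $m$. Each difference $\mu_{m+1}-\tilde\mu_m-\tilde\mu_{m+1}$ annihilates the polynomials of degree at most $J$. By telescoping, so does
$$\zeta=\sum_{m=1}^J(-1)^m\mu_m-(-1)^J\tilde\mu_J .$$

Let $\pi_0$ and $\pi_1$ be the normalized sums of the $\mu_m$ over even and odd $m$ respectively. We have $\|\mu_1\|=1$, $\|\zeta\|\le5$ and $\|\tilde\mu_J\|\le2^{1-J}$. So $\pi_0-\pi_1$ is a bounded multiple of $\zeta$, up to a measure of total variation $O(2^{-J})$.

**Step 6: testing.** Under hypothesis $j\in\{0,1\}$, draw the $\theta_i$ independently from $\pi_j$. Then observe a Poisson process with intensity $2nF_\theta$.

Replace $\pi_0$ by $\pi_1$ at one index $i$ at a time, conditioning on the other vectors. Only the restriction of the process to $Z_i$ changes. Its density at a configuration $z_1,\dots,z_N$ is
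$$\frac1{N!}\exp\Big(-2n\int_{Z_i}F_\theta\Big)\prod_{a=1}^N2nF_\theta(z_a).$$
Expand the exponential. The terms containing at most $J$ factors $F_\theta$ are polynomials of degree at most $J$ in $\theta_i$, so $\zeta$ annihilates them. Since $2n\int_{Z_i}\bar F\le1/2$, the other terms have total $L^1$ norm at most $\sum_{m>J}1/m!\lesssim2^{-J}$. The two hypotheses are therefore at total variation distance $O(|I|2^{-J})=o(1)$.

With probability tending to one, the process has at least $n$ points. Given $\theta$, a random choice of $n$ of them is an iid sample from $f_\theta$. An estimator with error less than $d_h(M^0,M^1)/2$, with probability above $2/3$ throughout $\mathcal P$, would thus separate the two hypotheses. This is impossible for large $n$. Since $\delta=c_2\lambda/J\ge c\,n^{-1/q}(\ln n)^{-C}$, the theorem follows. □

#### Proof of Proposition 2

Let $z\in S$. Let $x+\kappa$ be a nearest point of $M+K^-$, at distance $s\le r_0$, and put $t=r_0-s$.

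If $s>0$, then $z=x+\kappa+su$, where $u\in N_x$ is an outer unit normal of $K^-$ at $\kappa$. Hence $z+tu=x+\nabla h_K(u)\in\partial S$, and $d(z,S^c)\le t$. If $s=0$, then $d(z,S^c)\lesssim r_0=t$.

For $y\in M$ with $|y-x|^2\le r_0t/4$, inequality (1) gives
$$|z-y-\kappa|^2\le s^2+2|x-y|^2\le(r_0-t/4)^2 .$$
So $d(z-y,K^c)\ge t/4$. These points $y$ have $k$-dimensional volume at least $ct^{k/2}$, by the standard volume bound for manifolds of positive reach [14, Lemma 5.3]. Integrating over them gives $f(z)\ge c\,t^{\beta+k/2}$. □

## 3 Practical aspects

The estimator uses only $\sigma$ and $\tau$, together with the knowledge of symmetry in case (a). It does not use $k$, $\alpha$, $f_0$, $r_0$ or $L$, and the tolerance $t$ is selected by the data.

A pair $(z,v)$ belongs to $\mathcal Y$ exactly when $z+rv$ lies in the Voronoi cell of $z$. The points that occur in $\mathcal Y$ are therefore the boundary observations of [2, Proposition 4].

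For fixed $t$, conditions (F1) and (F2) are linear inequalities in $h$. Centring and symmetry are linear conditions, and $\sigma$-roundness says that $h$ and $\sigma|\cdot|-h$ are both convex. Finding $\hat K$ is thus a convex feasibility problem combined with a search over one scalar, and no manifold has to be fitted. We have not analysed a discretization of this problem or implemented it.

## 4 Future work

Without symmetry, the exact statistical exponent remains open. For curves with $d\ge3$, it lies between $1/(d+1+2\alpha)$ and $1/(d+2\alpha)$. The gap between our two bounds widens with $k$.

The exponents in cases (c) and (d) of Theorem 1 were not optimized. We do not know whether $1/2$ holds in every codimension at least two under the reach condition alone.

Finally, Theorem 2 uses the freedom that $\mathcal P_k$ leaves to the density. Our upper bounds apply to independent noise as in Proposition 2, but faster rates may be possible in that smaller model.
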